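\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{remark}{\medskip\noindent{\bf Remark}\hspace*{1em}}{\medskip}

\newcommand{\KB}{\mathit{KB}}
\newcommand{\pl}{\operatorname{plaus}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\vout}{v_{\mathrm{out}}}

\begin{document}
\title{A Dichotomy for Learning Abduction under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

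{\em Abduction} is reasoning from a condition to a hypothesis that would account
for it. When the world is only partly observed, the hypothesis has to be
inferred with the help of background knowledge, and what can be inferred is
often only a disjunction. A mechanic may know that the tank is empty or the
plugs are fouled without knowing which.

Juba~\cite{juba16} posed abduction as a problem of learning from random
examples, and Zhang, Mathew and Juba~\cite{zmj17} improved his algorithm. Juba,
Li and Miller~\cite{jlm17} carried the task over to partial examples and a
knowledge base. To explain a query $c$, they look for a disjunction of terms $h$
that meets two criteria:
\begin{compactenum}
\item {\em Plausibility:} $h$ is known to hold on at least a $\mu$-fraction of
the examples.
\item {\em Entailment:} $c$ is known to fail on at most an $\epsilon$-fraction
of those examples.
\end{compactenum}
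If such an $h$ with $r$ terms exists, their algorithm finds one with error
$\tilde O(r\epsilon\log\log n)$ on $n$ attributes. However, they count $h$ as
known only when {\em one of its terms} is provable, so the mechanic's knowledge
does not count. They left open the case in which only $h$ itself must be
provable.

We settle this question for every finite language of rules, over every finite
set of attribute values. There are exactly two possibilities. If the rules are
preserved by a {\em near-unanimity operation}, then abduction takes polynomial
time, and we achieve error $r^{O(1)}\epsilon$, with no dependence on $n$.
Otherwise abduction is cryptographically hard, however the learner represents
its answer. This is so even when a single clause explains $c$ perfectly and all
the necessary proofs are easy to find. For statistical query learners the
hardness is unconditional and has the form $(n/r)^{\Omega(r)}$. Exhaustive search
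is then optimal up to the constant in the exponent.

Concretely, for Boolean attributes and a 2-CNF knowledge base, we compete with
clauses at error $O(r\epsilon)$ and with 2-DNFs at error $O(r^2\epsilon)$. In
contrast, clauses are hard under Horn rules or linear equations, and 3-DNFs are
hard with no knowledge base at all.

The closest earlier classification concerns learning the solutions of an
existentially quantified system of constraints, where every example displays the
same attributes. That line of work began with Dalmau~\cite{dalmau99} and Dalmau
and Jeavons~\cite{dj03}, who already used near-unanimity as a sufficient
condition. It was completed by Idziak et al.~\cite{immvw10} and Chen and
Valeriote~\cite{cv15}. The boundary there is different from ours: linear
equations, for instance, are on its tractable side. Classifications of logical
abduction, such as~\cite{nz08}, involve no examples.

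Our proof has two new ingredients. The first converts provability of $h$ into
provability of one of $r^{O(1)}$ small formulas. The second builds a switching
network out of any language without near-unanimity, in which a switch is closed
by observing attributes. It relies on a deep theorem of Barto~\cite{barto13}. The
covering step of our algorithm follows~\cite{jlm17}, and the last steps of the
lower bounds are the standard arguments of~\cite{kv94,kearns98,bfjkmr94}.

\section{Preliminaries}

The attributes $x_1,\ldots,x_n$ take values in a finite set $A$ with $|A|\ge2$. A
{\em language} $\Gamma$ is a set of relations on $A$, finite unless we say
otherwise. We treat $A$ and $\Gamma$ as fixed, so hidden constants may depend on
them. A {\em constraint} is a relation of $\Gamma$ applied to a tuple of
attributes. A {\em fact} is a statement $x_i=a$ with $a\in A$. A {\em theory} is
a conjunction of constraints and facts, and its satisfying assignments are its
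{\em solutions}.

\subsection{Partial Observability}

The learner is given a theory $\KB$, the {\em knowledge base}. A world is drawn
from an unknown distribution on the solutions of $\KB$, and a masking process
hides some of its attributes. As in~\cite{michael10,jlm17}, this process is
arbitrary, and in particular it may depend on the world. What remains is a
{\em partial example} $\rho$, which we identify with the set of facts it
displays.

An example is {\em bad} if the query $c$ is known to fail on it. The query may
involve attributes besides $x_1,\ldots,x_n$. Explanations may not use those,
since $c$ could then explain itself. All we need from $c$ is that each example
comes with a label saying whether it is bad.

\subsection{Explanations and Provability}

\begin{definition}[Explanation]
An {\em $r$-term explanation} is a formula $h=t_1\vee\cdots\vee t_r$ in which
each $t_i$ is the negation of a constraint or of a fact. It is a {\em clause} if
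every $t_i$ is the negation of a fact.
\end{definition}
Thus $\neg h$ is a theory. If $A=\{0,1\}$ and $\Gamma$ contains the disjunctions
of at most $k$ literals, then every $k$-DNF is an explanation.

\paragraph{Proof system.}
We say $\phi$ is {\em provable under $\rho$}, and write $\rho\vdash\phi$, if
every solution of $\KB\wedge\rho$ satisfies $\phi$. This notion will be decidable
in polynomial time wherever our algorithm uses it.

Our lower bounds also hold for much weaker systems. A {\em local proof of width
$v$} refutes $\KB\wedge\rho\wedge\neg h$ by a sequence of sound inferences, each
of which involves at most $v$ attributes. For Boolean attributes such a proof
can be carried out in resolution of width $v$.

\subsection{Polymorphisms}

An operation $f:A^q\to A$ is a {\em polymorphism} of $\Gamma$ if, for each
$R\in\Gamma$, applying $f$ coordinatewise to any $q$ tuples of $R$ gives a tuple
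of $R$. Projections are always polymorphisms.

Polymorphisms are themselves the solutions of a theory, the {\em indicator
theory} $I_q$ of~\cite{jcg99}. It has an attribute $f(\mathbf a)$ for each
$\mathbf a\in A^q$. For each $R\in\Gamma$ and each matrix whose $q$ rows lie in
$R$, it has the constraint $R(f(\mathbf a_1),\ldots,f(\mathbf a_j))$, where
$\mathbf a_1,\ldots,\mathbf a_j$ are the columns of the matrix.

\begin{definition}[Near-Unanimity]
An operation of arity at least $3$ is a {\em near-unanimity operation} if it
returns $a$ whenever at most one of its arguments differs from $a$.
\end{definition}
For instance, the majority of three bits is a near-unanimity polymorphism of
2-CNF. If $\Gamma$ has a near-unanimity polymorphism, then satisfiability of
theories can be decided in polynomial time~\cite{fv98,jcc98}. Such languages
also have the following classical property.

\begin{lemma}[Baker and Pixley~\cite{bp75}]\label{helly}
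Suppose $\Gamma$ has a near-unanimity polymorphism $f$ of arity $d+1$. If a set
of facts is inconsistent with a theory $\Phi$, then so is some subset of at most
$d$ of them.
\end{lemma}
\begin{proof}
Let $\sigma$ be a minimal inconsistent subset, and suppose it contains $d+1$
distinct facts. For $i=0,\ldots,d$, let $\alpha_i$ be a solution of $\Phi$ that
satisfies all of $\sigma$ except the $i$th of these. Then
$f(\alpha_0,\ldots,\alpha_d)$ is a solution of $\Phi$. It satisfies every fact of
$\sigma$, since each is violated by at most one $\alpha_i$. This is a
contradiction.
\end{proof}

A {\em J\'onsson chain}~\cite{jonsson67} is a sequence of ternary operations
$J_0,\ldots,J_\ell$ in which $J_0$ is the first projection, $J_\ell$ is the third
projection, and for all $a,b\in A$,
\begin{align*}
J_i(a,b,a)&=a &&\text{for all } i,\\
J_i(a,a,b)&=J_{i+1}(a,a,b) &&\text{for even } i<\ell,\\
J_i(a,b,b)&=J_{i+1}(a,b,b) &&\text{for odd } i<\ell.
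\end{align*}

\begin{theorem}[Barto~\cite{barto13}]\label{barto}
If a finite set of relations on a finite set has a J\'onsson chain of
polymorphisms, then it has a near-unanimity polymorphism.
\end{theorem}

\section{Abduction with Provable Explanations}

An explanation picks out the examples on which it is provable. To make our lower
bounds independent of representation, we let the learner pick out examples in
any way it likes. A {\em selector} is a predicate $g$ on partial examples, and we
put
\[
\pl(g)=\Pr[g(\rho)],\qquad \err(g)=\Pr[\bad\mid g(\rho)].
\]
An explanation $h$ is identified with the selector ``$\rho\vdash h$.''

\begin{definition}[Abduction with Provable Explanations]\label{task}
The learner is given $\KB$, independent labeled partial examples, an integer
$r\ge1$, and parameters $\mu,\epsilon,\delta\in(0,1]$ and $\gamma\in(0,1/2]$. It
is promised that some $r$-term explanation $h^*$ has $\pl(h^*)\ge\mu$ and
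$\err(h^*)\le\epsilon$. It {\em abduces with blow-up $B$} if, with probability
$1-\delta$, it returns an efficiently computable selector $g$ with
\begin{compactenum}
\item $\pl(g)\ge(1-\gamma)\mu$ {\em (Plausibility)}
\item $\err(g)\le B\epsilon$ {\em (Weak Entailment)}.
\end{compactenum}
\end{definition}

A {\em statistical query} learner~\cite{kearns98} does not see individual
examples. It submits functions of a labeled example with values in $[-1,1]$, and
receives their expectations up to an adversarial error of at most $\tau$, the
{\em tolerance}.

For the lower bounds we use a weaker measure of success, the {\em advantage}
\[
\adv(g)=\Pr[g\wedge\neg\bad]-\Pr[g\wedge\bad]=\pl(g)\,(1-2\err(g)).
\]
Call $h^*$ {\em perfect} if $c$ is always observed, $\Pr[c]=1/2$, and the events
``$c$ is true,'' ``$h^*$ is true'' and ``$h^*$ is provable'' coincide. If a
perfect explanation exists, a learner with blow-up $B$ reaches advantage $1/8$ by
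taking $\mu=\gamma=1/2$ and $\epsilon=1/(4B)$. Ruling out this advantage
therefore rules out every blow-up polynomial in the size of the instance.

\subsection{Choice of Formulation}

Our algorithm returns selectors of a readable kind. A {\em vivid explanation of
width $w$} is a list of formulas, each depending on at most $w$ attributes. It
selects $\rho$ when some formula on the list is provable under $\rho$. This is
the semantics of~\cite{jlm17}, who relate it to Levesque's vivid
knowledge~\cite{levesque86}, except that our formulas need not be conjunctions.

One could instead require the learner to return an explanation that is judged by
its own provability, as $h^*$ is. That requirement makes even the simplest case
intractable.

\begin{proposition}
Let $\Gamma$ be any Boolean language with a near-unanimity polymorphism. Unless
$\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner returns an explanation $h$
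with $\pl(h)\ge0.9\mu$ and $\err(h)<1/2$, even when $\KB$ is empty and $h^*$ is a
clause with error $0$.
\end{proposition}
\begin{proof}
Take a CNF with three distinct variables in each clause, and let $\rho_j$ set the
three literals of its $j$th clause to true. With probability $1/2$ present the
empty example, labeled bad. Otherwise present a random $\rho_j$, labeled not
bad. If $\alpha$ satisfies the CNF, then the disjunction of the literals true in
$\alpha$ has plausibility $\mu=1/2$ and error $0$.

An explanation $h$ with $\err(h)<1/2$ is not a tautology, so we can find a
solution $\beta$ of $\neg h$ in polynomial time. If $\rho_j\vdash h$, then $\beta$
does not extend $\rho_j$, so the complement of $\beta$ satisfies the $j$th clause.
Hence $\pl(h)\ge0.9\mu$ yields an assignment satisfying $90\%$ of the clauses. For
satisfiable instances, any constant above $7/8$ is NP-hard to
achieve~\cite{hastad01}.
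\end{proof}

\section{Vivid Abduction Algorithm}

Covering algorithms need the selected examples to be a union of sets from a known
family. The examples under which $h$ is provable are not the union of those under
which its terms are provable, because a proof may use many terms together. Even
for 2-CNF, one proof can pass through all $r$ terms.

We therefore cover with different sets. For a set $Y$ of attributes, let
\[
u_Y\;=\;\text{``the values on $Y$ do not extend to a solution of
$\KB\wedge\neg h^*$.''}
\]
This formula depends only on $Y$, and together with $\KB$ it entails $h^*$. We
will show that, under near-unanimity, whenever $h^*$ is provable, so is $u_Y$ for
some constant-size set $Y$ of attributes {\em that occur in $h^*$}. The learner
does not know these formulas, but it can list all formulas on constantly many
attributes.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
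\Input{$\KB$, a width $w$, a size bound $K$, and $\mu,\epsilon,\gamma,\delta$}
\Output{A vivid explanation $g$ of width $w$}
\Begin{
Let $T$ be the set of all Boolean functions of at most $w$ attributes.\;
Put $L=\lceil K\ln(4/\gamma)\rceil$ and $\eta=\mu\min\{\epsilon/2,\gamma/(8K)\}$.\;
Draw $m=\lceil\frac{1}{2\eta^2}\ln\frac{4(|T|+1)^L}{\delta}\rceil$ examples, and
write $\widehat{\Pr}$ for frequencies among them.\;
\For{$\nu=\mu,2\mu,4\mu,\ldots$ while $\nu\le1$}{
1. $T_\nu\gets\{u\in T:\widehat{\Pr}[\rho\vdash u\text{ and }\bad]\le2\epsilon\nu+\eta\}$.\;
2. Start with the empty list $g$. If $T_\nu\neq\emptyset$, then $L$ times append
a member of $T_\nu$ that maximizes the resulting $\widehat{\Pr}[g]$.\;
3. \lIf{$\widehat{\Pr}[g]\ge(1-3\gamma/4)\nu$}{\Return{$g$}}
}
}
\caption{Vivid Abduction}\label{alg}
\end{algorithm}

Step 1 discards formulas that are too often provable on bad examples. Step 2
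covers as many examples as it can with the others, and step 3 checks that it has
covered enough.

\begin{remark}
The loop over $\nu$ guesses $\pl(h^*)$ to within a factor of two. The input $\mu$
therefore only has to be a lower bound.
\end{remark}

\begin{theorem}[Dichotomy]\label{main}
Let $\Gamma$ be a finite language on a finite set $A$.
\begin{enumerate}
\item Suppose $\Gamma$ has a near-unanimity polymorphism of arity $d+1$. Let $k$
bound the number of attributes in a term of $h^*$, and put $w=d(d-1)$ and
$K=(kr)^w$. Then Algorithm~\ref{alg} abduces in polynomial time with blow-up
$6\lceil K\ln(4/\gamma)\rceil$. If $h^*$ is a clause, the same holds with $w=d-1$
and $K=r^{d-1}$. The algorithm can be run with polynomially many statistical
queries of inverse polynomial tolerance.

\item Suppose $\Gamma$ has no near-unanimity polymorphism. Then the following hold
for instances in which some clause is a perfect explanation.
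\begin{compactenum}
\item If pseudorandom functions computable by polynomial-size formulas exist, no
polynomial-time learner attains inverse polynomial advantage with probability
$2/3$.
\item Let $\ell\ge1$, $N\ge2$ and $\tau=N^{-\ell/4}$. There is a knowledge base
with $O(\ell N)$ attributes and constraints that has the following property. For
every learner making at most $1/\tau$ statistical queries of tolerance $\tau$,
there is an instance with a perfect clause of $O(\ell)$ terms on which, with
probability at least $1-2\tau$, its advantage is at most $\tau$.
\end{compactenum}
Both bounds hold for every sound proof system that proves whatever has a local
proof of width $2|A|^3$. They also hold if any chosen constraints are moved from
$\KB$ into $\neg h^*$, which adds one term to $h^*$ for each.
\end{enumerate}
\end{theorem}

The assumption in 2(a), with security against polynomial-size circuits, follows
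from the decisional Diffie--Hellman assumption and from the hardness of factoring
Blum integers~\cite{nr04}. Taking $N=2$ in 2(b) gives a bound of $2^{\Omega(n)}$.
In the setting of Juba, Li and Miller the theorem reads as follows.

\begin{corollary}\label{boolean}
Let the knowledge base use a finite Boolean language $\Gamma_0$, and let $h^*$
range over $r$-term $k$-DNFs. Abduction takes polynomial time, with blow-up
$r^{O(1)}\log(1/\gamma)$, in these two cases:
\begin{compactenum}
\item $k\le2$, and every relation of $\Gamma_0$ is defined by a 2-CNF. Here the
blow-up is $O(r^k\log(1/\gamma))$.
\item $k=1$, and every relation of $\Gamma_0$ is defined by unit clauses,
implications $x\to y$ and positive clauses; or the same holds with ``negative'' in
place of ``positive.''
\end{compactenum}
In every other case it is cryptographically hard, and has statistical query
complexity $2^{\Omega(n)}$.
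\end{corollary}
\begin{proof}
By Post's classification~\cite{post41,ckz08}, a finite Boolean language has a
near-unanimity polymorphism exactly when it lies in one of the three families
named above. Let $\Gamma$ consist of $\Gamma_0$ and the disjunctions of at most $k$
literals. Then $\Gamma$ lies in one of those families exactly in the two listed
cases, and part 1 of the theorem applies, with $d=2$ in the first case. Otherwise
apply part 2, moving all constraints outside $\Gamma_0$ into $\neg h^*$.
\end{proof}

\subsection{Proof of the Main Theorem}

We begin with part 1. Every frequency that the algorithm can use belongs to one
of at most $2(|T|+1)^L$ events: one for each $u\in T$ and one for each list of at
most $L$ formulas. By Hoeffding's inequality and a union bound, with probability
$1-\delta$ all of these frequencies are within $\eta$ of the true probabilities.
We assume this from now on. Statistical queries of tolerance $\eta$ give the same
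guarantee.

\paragraph{Soundness.}
Anything the algorithm returns meets both criteria.

\begin{claim}\label{sound}
If $g$ is returned, then $\pl(g)\ge(1-\gamma)\mu$ and $\err(g)\le6L\epsilon$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{sound}]
Let $\nu$ be the value at which $g$ is returned. Step 3 gives
$\pl(g)\ge(1-3\gamma/4)\nu-\eta\ge(1-\gamma)\nu$. By step 1, each formula $u$ of
$g$ has $\Pr[\rho\vdash u\text{ and }\bad]\le2\epsilon\nu+2\eta\le3\epsilon\nu$.
Hence $\err(g)\le3L\epsilon/(1-\gamma)\le6L\epsilon$.
\end{proof}

\paragraph{Completeness.}
To show that something is returned, we first replace $h^*$ by a short vivid
explanation. Lemma~\ref{helly} alone says that $d$ facts of $\rho$ suffice to
prove $h^*$, but there are about $n^d$ choices for those facts. We remove the
dependence on $n$ by applying the lemma to a theory built from many copies of the
knowledge base.

\begin{claim}\label{vivid}
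For $w$ and $K$ as in part 1, some vivid explanation of width $w$ with at most $K$
formulas selects exactly the same partial examples as $h^*$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{vivid}]
Let $X$ be the set of attributes occurring in $h^*$. Take the formulas $u_Y$ for
all $Y\subseteq X$ of size $\min\{w,|X|\}$. There are at most $K$ of them. If one
of them is provable under $\rho$, then so is $h^*$.

Conversely, suppose $\rho\vdash h^*$. Since $u_Y$ implies $u_{Y'}$ for
$Y\subseteq Y'$, it suffices to find $Y\subseteq X$ with $|Y|\le w$ such that
\begin{equation}\label{separate}
\text{no solution of $\KB\wedge\rho$ agrees on $Y$ with a solution of
$\KB\wedge\neg h^*$.}
\end{equation}
For each $U\subseteq X$ with $|U|\le d-1$, make a copy $\KB^U$ of $\KB$ by keeping
the attributes in $U$ and replacing all others by fresh attributes. Let $\rho^U$
be the copy of $\rho$ under the same renaming. Put
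\[
\Phi=\KB\wedge\neg h^*\wedge\bigwedge_U\KB^U,
\qquad \sigma=\bigcup_U\rho^U .
\]

We first show that $\sigma$ is inconsistent with $\Phi$. Otherwise there is a
solution $\alpha$ of $\KB\wedge\neg h^*$ and, for each $U$, a solution $\beta_U$
of $\KB\wedge\rho$ that agrees with $\alpha$ on $U$. Consider any set of at most
$d$ facts from $\rho\cup\alpha|_X$. If they all belong to $\alpha|_X$, then
$\alpha$ satisfies them. If not, those that belong to $\alpha|_X$ concern a set
$U$ of at most $d-1$ attributes, and $\beta_U$ satisfies the whole set. By
Lemma~\ref{helly}, some solution of $\KB$ satisfies all of $\rho\cup\alpha|_X$.
It agrees with $\alpha$ on $X$, so it falsifies $h^*$. This contradicts
$\rho\vdash h^*$.

Now apply Lemma~\ref{helly} to $\Phi$. Some $\sigma'\subseteq\sigma$ with
$|\sigma'|\le d$ is inconsistent with $\Phi$. Choose a family $\mathcal U$ of at
most $d$ sets with $\sigma'\subseteq\bigcup_{U\in\mathcal U}\rho^U$, and let $Y$ be
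their union. Then $|Y|\le d(d-1)$. Suppose a solution $\beta$ of $\KB\wedge\rho$
agreed on $Y$ with a solution $\alpha$ of $\KB\wedge\neg h^*$. Use $\beta$ on the
copies $\KB^U$ with $U\in\mathcal U$, and use $\alpha$ on the original attributes
and on all other copies. These choices agree on shared attributes and satisfy
$\Phi\wedge\sigma'$, a contradiction. This proves~\eqref{separate}.

If $h^*$ is a clause, then $\neg h^*$ is a set of facts, and at most $d$ facts
from $\rho\cup\neg h^*$ are already inconsistent with $\KB$. If all of them belong
to $\neg h^*$, then~\eqref{separate} holds with $Y=\emptyset$. Otherwise at most
$d-1$ of them do, and~\eqref{separate} holds with $Y$ the set of their attributes.
\end{proof}

\begin{claim}\label{complete}
If a vivid explanation of width $w$ with at most $K$ formulas selects the same
examples as $h^*$, then Algorithm~\ref{alg} returns a list.
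\end{claim}
\begin{proof}[Proof of Claim~\ref{complete}]
Suppose the loop reaches the value with $\nu\le\pl(h^*)<2\nu$. Each formula $u$ of
the given explanation has
$\Pr[\rho\vdash u\text{ and }\bad]\le\epsilon\pl(h^*)\le2\epsilon\nu$, so it
belongs to $T_\nu$.

During step 2, let $\Delta=\nu-\pl(g)$. Appending all these formulas to $g$ would
raise its plausibility by at least $\Delta$, so one of them raises it by at least
$\Delta/K$. The formula that the algorithm chooses is worse by at most $2\eta$.
Each round thus replaces $\Delta$ by at most $(1-1/K)\Delta+2\eta$. After $L$
rounds,
\[
\Delta\le\nu e^{-L/K}+2K\eta\le\gamma\nu/2 .
\]
Hence $\widehat{\Pr}[g]\ge(1-\gamma/2)\nu-\eta\ge(1-3\gamma/4)\nu$, and step 3
returns $g$.
\end{proof}

\paragraph{Running time.}
We have $|T|\le2^{|A|^w}(n+1)^w$. So $m$ is polynomial in the parameters, and
grows only logarithmically with $n$. To decide whether $\rho\vdash u$, we check for
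each of the at most $|A|^w$ assignments falsifying $u$ whether it is consistent
with $\KB\wedge\rho$. Each check takes polynomial time~\cite{fv98,jcc98}. This
completes part 1.

\paragraph{Hardness.}
Now suppose $\Gamma$ has no near-unanimity polymorphism. By Theorem~\ref{barto}, it
has no J\'onsson chain of polymorphisms. We build a knowledge base in which a
solution along a path of closed switches would spell out such a chain.

Let $P=\{(a,b)\in A^2:a\ne b\}$. A {\em port} is a tuple of attributes indexed by
$P$. Two values of a port play a special role, namely $\pi_1(a,b)=a$ and
$\pi_2(a,b)=b$.

Let $G$ be a loopless undirected multigraph with distinct terminals $\vin$ and
$\vout$. Give each vertex $v$ its own port $p_v$. Give each edge $e=\{v,v'\}$ two
copies $f_e,f'_e$ of the indicator theory $I_3$, and identify attributes as
follows for all $(a,b)\in P$:
\[
f_e(a,a,b)\equiv p_v(a,b),\qquad
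f_e(a,b,b)\equiv f'_e(a,b,b),\qquad
f'_e(a,a,b)\equiv p_{v'}(a,b).
\]
The triples $(a,a,b)$, $(a,b,b)$, $(a,b,a)$ with $(a,b)\in P$ are all distinct and
nonconstant. The identifications only reuse attribute names, so $\Gamma$ need not
contain equality. Let $\KB_G$ be the conjunction of all the copies. It has
$O(|G|)$ attributes and constraints.

We use three kinds of sets of facts, on pairwise disjoint attributes:
\begin{compactitem}
\item $S$ says that $p_{\vin}=\pi_1$, and that $f_e(a,a,a)=f'_e(a,a,a)=a$ for all
$e$ and $a$;
\item $Z$ says that $p_{\vout}=\pi_2$;
\item $C_e$, which closes the switch $e$, says that $f_e(a,b,a)=f'_e(a,b,a)=a$ for
all $(a,b)\in P$.
\end{compactitem}
For a set $E$ of edges, write $C_E=\bigcup_{e\in E}C_e$.

\begin{claim}\label{switch}
For every $E$, the theory $\KB_G\wedge S\wedge C_E$ is satisfiable. It is
inconsistent with $Z$ if and only if $E$ connects $\vin$ to $\vout$. In that case
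there is a local refutation of width $2|A|^3$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{switch}]
The three projections are solutions of $I_3$, and they take the following values.
\[
\begin{array}{c|ccc}
f & f(a,a,b) & f(a,b,b) & f(a,b,a)\\ \hline
\text{first} & \pi_1 & \pi_1 & a\\
\text{second} & \pi_1 & \pi_2 & b\\
\text{third} & \pi_2 & \pi_2 & a
\end{array}
\]
Using $\pi_1$ at every port and the first projection in every copy satisfies
$\KB_G\wedge S\wedge C_E$.

Suppose $E$ does not connect the terminals. Give the value $\pi_1$ to the vertices
reachable from $\vin$ along $E$, and $\pi_2$ to all others. On an edge with $\pi_1$
at both ends, use the first projection twice. On an edge with $\pi_2$ at both
ends, use the third projection twice. In both cases $C_e$ holds. Any remaining
edge lies outside $E$. On it, use the second projection at the $\pi_1$ end and the
third projection at the $\pi_2$ end. By the table, this assignment respects the
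identifications and satisfies $\KB_G\wedge S\wedge C_E\wedge Z$.

Suppose instead that $e_1,\ldots,e_j$ is a path in $E$ from $\vin$ to $\vout$, and
that $\KB_G\wedge S\wedge C_E\wedge Z$ has a solution. The construction is
symmetric in the two ends of an edge, so we may assume that $f_{e_i}$ comes before
$f'_{e_i}$ along the path. The solution gives a sequence of polymorphisms
\[
\text{first projection},\ f_{e_1},\ f'_{e_1},\ \ldots,\ f_{e_j},\ f'_{e_j},\
\text{third projection}.
\]
This is a J\'onsson chain. For $a\ne b$, the first J\'onsson identity is given by
$C_E$. The second is given by the shared ports, with $S$ and $Z$ at the two ends.
The third is given by the identification inside each edge. For $a=b$, all three
follow from $S$. This contradicts our assumption on $\Gamma$.

For the local refutation, consider a single edge with its constraints, its facts
$C_e$, and its facts on the triples $(a,a,a)$. These permit certain pairs of port
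values at its two ends. Let $Q$ be the set of values reachable from $\pi_1$ through
such pairs. The preceding argument shows that $\pi_2\notin Q$. We derive
``$p_v\in Q$'' for the vertices of the path in turn, and finally contradict $Z$.
Each step involves only the attributes of one edge, of which there are at most
$2|A|^3$.
\end{proof}

We now turn a network into a family of learning instances. Divide the edges of $G$
into {\em key edges} and {\em input edges}. Let each key $s$ determine a set $E_s$
of key edges, and each input $z$ a set $E_z$ of input edges. Put
\[
\KB=\KB_G,\qquad h_s=\neg(Z\wedge C_{E_s}),\qquad \rho_z=S\cup C_{E_z}.
\]
Then $h_s$ is a clause with $O(1+|E_s|)$ terms. By Claim~\ref{switch},
$\rho_z\vdash h_s$ exactly when $E_s\cup E_z$ connects the terminals.

Draw $z$ uniformly, and let $c$ be an extra, always observed attribute that records
whether the terminals are connected. If $c$ is true, let the world be any solution
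of $\KB\wedge\rho_z$. If $c$ is false, let it be a solution of
$\KB\wedge\rho_z\wedge\neg h_s$. The conditional law of $\rho_z$ given the world is
a masking process. Under it, $h_s$ is perfect provided that $\Pr[c]=1/2$.

Neither $\KB$ nor $\rho_z$ depends on $s$. By Claim~\ref{switch}, all the proof
systems allowed in part 2 agree on when $h_s$ is provable. Moving constraints from
$\KB$ into $\neg h_s$ leaves $\KB\wedge\neg h_s$ unchanged, and every world satisfies
the moved constraints, so $h_s$ stays perfect. It remains to choose $G$.

\begin{claim}\label{crypto}
Part 2(a) holds.
\end{claim}
\begin{proof}[Proof of Claim~\ref{crypto}]
Let $F(s,y)$ be the pseudorandom function, and let the input be $z=(y,z_0)$, where
$z_0$ is one more bit. Write $F(s,y)\oplus z_0$ as a polynomial-size formula over
$\wedge$, $\vee$ and literals. Let $G$ be its series-parallel network, in which a
literal is an edge, $\wedge$ is series composition and $\vee$ is parallel
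composition. Let $E_s$ and $E_z$ consist of the edges whose literals are made true
by $s$ and by $z$, respectively. Then $c=F(s,y)\oplus z_0$, so $\Pr[c]=1/2$.

Suppose a polynomial-time learner attains an inverse polynomial advantage $\xi$
with probability $2/3$. Given an oracle $O$, generate examples $\rho_z$ with
$c=O(y)\oplus z_0$ and run the learner, enforcing the time bounds on it and on its
selector. Measure the advantage of the selector on $O(\xi^{-2})$ fresh examples,
and accept if the result is at least $\xi/2$.

If $O=F(s,\cdot)$, we accept with probability at least $0.6$. If $O$ is a random
function, then, up to the negligible probability that some $y$ repeats, the fresh
labels are fair coins independent of everything else. We then accept with
probability at most $0.1$. This contradicts the security of $F$.
\end{proof}

\begin{claim}\label{sq}
Part 2(b) holds.
\end{claim}
\begin{proof}[Proof of Claim~\ref{sq}]
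Keys are $s\in[N]^\ell$ and inputs are $z\in\{0,1\}^{\ell\times N}$. The graph has
vertices $v_{j,b}$ for $0\le j\le\ell$ and $b\in\{0,1\}$, and a middle vertex
$v_{j,i,b}$ for each $j\in[\ell]$, $i\in[N]$ and $b\in\{0,1\}$. The middle vertex
$v_{j,i,b}$ has three edges:
\begin{compactitem}
\item a key edge to $v_{j-1,b}$, which lies in $E_s$ when $s_j=i$;
\item for each $b'\in\{0,1\}$, an input edge to $v_{j,b\oplus b'}$, which lies in
$E_z$ when $z_{j,i}=b'$.
\end{compactitem}
The terminals are $\vin=v_{0,0}$ and $\vout=v_{\ell,1}$. We have $|G|=O(\ell N)$ and
$|E_s|=2\ell$. In $E_s\cup E_z$, the middle vertices with $i\ne s_j$ are leaves, and
the remaining edges form two disjoint paths. Hence
\[
c=z_{1,s_1}\oplus\cdots\oplus z_{\ell,s_\ell}.
\]

The $N^\ell=\tau^{-4}$ functions $\chi_s(z)=(-1)^c$ have mean zero and are
orthonormal. Any query can be written as $\psi_0(z)+(-1)^c\psi_1(z)$ with
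$|\psi_1|\le1$, so its expectation is
$\mathbb E\psi_0+\langle\psi_1,\chi_s\rangle$. Let the oracle answer
$\mathbb E\psi_0$ whenever this is within tolerance.

Fix the learner's coins, and follow the run in which every query is answered in
this way. By Bessel's inequality, each query has
$|\langle\psi_1,\chi_s\rangle|>\tau$ for at most $\tau^{-2}$ keys. Likewise, the
selector $g$ returned in this run has
$|\adv(g)|=|\langle g,\chi_s\rangle|>\tau$ for at most $\tau^{-2}$ keys. For all
other keys, this is the actual run and its advantage is at most $\tau$. The
exceptional keys form a fraction at most
$(\tau^{-1}+1)\tau^{-2}\tau^4\le2\tau$. Averaging over the coins gives the required
key.
\end{proof}

This completes the proof of Theorem~\ref{main}.\hfill\qedsymbol

\subsection{The Role of the Arity}

On the tractable side, the least arity of a near-unanimity polymorphism determines
the exponent of the statistical query complexity up to a constant factor.

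\begin{theorem}\label{arity}
Let $d\ge2$.
\begin{compactenum}
\item If $\Gamma$ has a near-unanimity polymorphism of arity $d+1$, then abduction
with blow-up $O(n^d\log(1/\gamma))$ is possible with a number of queries and an
inverse tolerance that are both at most
$n^{O(d)}\operatorname{poly}(1/\mu,1/\epsilon,1/\gamma)$.
\item If $\Gamma$, finite or infinite, has none of arity $d+1$, then attaining
constant advantage with probability $2/3$ requires the number of queries or the
inverse tolerance to be $\Omega(n^{(d+1)/4})$. This holds even when $\KB$ is empty
and an explanation with $O(1)$ terms is perfect.
\end{compactenum}
\end{theorem}
\begin{proof}
For the first part, suppose $\rho\vdash h^*$. By Lemma~\ref{helly}, at most $d$ facts
of $\rho$ are already inconsistent with $\KB\wedge\neg h^*$. Hence $\rho\vdash u_Y$
for some set $Y$ of $\min\{d,n\}$ attributes. Claims~\ref{sound}
and~\ref{complete} now apply with $w=d$ and $K=n^d$.

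For the second part, consider the indicator theory $I_{d+1}$. It has finitely many
assignments, so it is equivalent to finitely many of its constraints. The facts
stating that $f$ is a near-unanimity operation are inconsistent with it. Each of
these facts is violated by at most one of the $d+1$ projections, so any $d$ of them
are consistent with it. Thus there is a minimal inconsistent set
$\{y_1=a_1,\ldots,y_\ell=a_\ell\}$ of facts on distinct attributes, with
$\ell\ge d+1$.

For each $\beta\in\{0,1\}^\ell$ of odd parity, create attributes $y_{\beta,j,i}$ for
$j\in[\ell]$ and $i\in[N]$. For $s\in[N]^\ell$, let $\neg h_s$ consist of disjoint
copies of $I_{d+1}$, one for each such $\beta$, where $y_{\beta,j,s_j}$ plays the role
of $y_j$ in copy $\beta$. Let $\rho_z$ consist of the facts $y_{\beta,j,i}=a_j$ for
which $z_{j,i}=\beta_j$.

By minimality, copy $\beta$ is inconsistent with $\rho_z$ exactly when
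$z_{j,s_j}=\beta_j$ for all $j$. So $\rho_z\vdash h_s$ exactly when
$\bigoplus_j z_{j,s_j}=1$. Let $c$ be this parity, and choose the worlds as before.
There are $n=O(N)$ attributes, and the last two paragraphs of the proof of
Claim~\ref{sq} apply with $\tau=N^{-\ell/4}$.
\end{proof}

\begin{remark}
The same boundary governs PAC learning from entailment~\cite{fp93}, where the task
is to predict whether an unknown theory entails a random clause. Under
near-unanimity, Lemma~\ref{helly} shows that the target is a $d$-DNF in the facts
that the clause negates, so it is learnable by elimination. Without
near-unanimity, part 2 of Theorem~\ref{main} applies with all of $\KB$ moved into
$\neg h^*$.

Two questions remain. We have not determined the best power of $r$ in the blow-up.
Also, our lower bounds use masks that depend on the world, as the model
of~\cite{jlm17} allows. We have not classified the languages under masks that are
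independent of the world.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{bp75} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the
Chinese remainder theorem for algebraic systems. {\em Math. Z.} 143, 1975.
\bibitem{barto13} L.~Barto. Finitely related algebras in congruence distributive
varieties have near unanimity terms. {\em Canad. J. Math.} 65, 2013.
\bibitem{bfjkmr94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and
S.~Rudich. Weakly learning DNF and characterizing statistical query learning using
Fourier analysis. {\em STOC}, 1994.
\bibitem{cv15} H.~Chen and M.~Valeriote. Learnability of solutions to conjunctive
queries: the full dichotomy. {\em COLT}, 2015.
\bibitem{ckz08} N.~Creignou, P.~Kolaitis and B.~Zanuttini. Structure identification
of Boolean relations and plain bases for co-clones. {\em J. Comput. Syst. Sci.} 74,
2008.
\bibitem{dalmau99} V.~Dalmau. A dichotomy theorem for learning quantified Boolean
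formulas. {\em Machine Learning} 35, 1999.
\bibitem{dj03} V.~Dalmau and P.~Jeavons. Learnability of quantified formulas.
{\em Theoret. Comput. Sci.} 306, 2003.
\bibitem{fv98} T.~Feder and M.~Y. Vardi. The computational structure of monotone
monadic SNP and constraint satisfaction: a study through Datalog and group theory.
{\em SIAM J. Comput.} 28, 1998.
\bibitem{fp93} M.~Frazier and L.~Pitt. Learning from entailment: an application to
propositional Horn sentences. {\em ICML}, 1993.
\bibitem{hastad01} J.~H{\aa}stad. Some optimal inapproximability results.
{\em J. ACM} 48, 2001.
\bibitem{immvw10} P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote and
R.~Willard. Tractability and learnability arising from algebras with few subpowers.
{\em SIAM J. Comput.} 39, 2010.
\bibitem{jcc98} P.~Jeavons, D.~Cohen and M.~C. Cooper. Constraints, consistency and
closure. {\em Artificial Intelligence} 101, 1998.
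\bibitem{jcg99} P.~Jeavons, D.~Cohen and M.~Gyssens. How to determine the expressive
power of constraints. {\em Constraints} 4, 1999.
\bibitem{jonsson67} B.~J\'onsson. Algebras whose congruence lattices are
distributive. {\em Math. Scand.} 21, 1967.
\bibitem{juba16} B.~Juba. Learning abductive reasoning using random examples.
{\em AAAI}, 2016.
\bibitem{jlm17} B.~Juba, Z.~Li and E.~Miller. Learning abduction under partial
observability. arXiv:1711.04438, 2017.
\bibitem{kearns98} M.~Kearns. Efficient noise-tolerant learning from statistical
queries. {\em J. ACM} 45, 1998.
\bibitem{kv94} M.~Kearns and L.~Valiant. Cryptographic limitations on learning
Boolean formulae and finite automata. {\em J. ACM} 41, 1994.
\bibitem{levesque86} H.~J. Levesque. Making believers out of computers.
{\em Artificial Intelligence} 30, 1986.
\bibitem{michael10} L.~Michael. Partial observability and learnability.
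{\em Artificial Intelligence} 174, 2010.
\bibitem{nr04} M.~Naor and O.~Reingold. Number-theoretic constructions of efficient
pseudo-random functions. {\em J. ACM} 51, 2004.
\bibitem{nz08} G.~Nordh and B.~Zanuttini. What makes propositional abduction
tractable. {\em Artificial Intelligence} 172, 2008.
\bibitem{post41} E.~L. Post. {\em The Two-Valued Iterative Systems of Mathematical
Logic}. Princeton University Press, 1941.
\bibitem{zmj17} M.~Zhang, T.~Mathew and B.~Juba. An improved algorithm for learning
to perform exception-tolerant abduction. {\em AAAI}, 2017.
\end{thebibliography}
\end{document}
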